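\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpi}{{\boldsymbol \pi}}
\newcommand{\bN}{{\boldsymbol N}}

\begin{document}

\title{\bf Counting the groups in which two multinomial populations differ: optimal separation and sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Two populations are compared through a variable with $d$ categories in each of $k$ groups, using $n$ independent observations from each population in every group. A global test may show that some groups differ even though none can be singled out. We ask how many differ. For all $k$, $n$, $d$ and $\gamma\le 1/4$, we determine, up to universal constants, how far apart in total variation the populations must be in the non-homogeneous groups for the proportion of such groups to be estimable with mean absolute error $\gamma$. For fixed $\gamma$ and a fixed, small enough separation, the necessary and sufficient sample size is of order $d^{2/3}/\log(2k)+d^{1/3}$. Deciding which groups differ takes order $d^{2/3}$ for every $k$, and below order $d^{1/3}$ no number of groups makes counting possible. The proposed estimator also gives a lower confidence bound for the proportion, valid without any separation assumption.

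\section{Introduction}
\subsection{Motivation}

Consider independent vectors of frequencies
\[
\bN_{1r}\sim\mathcal M(n;\bpi_{1r}),\qquad \bN_{2r}\sim\mathcal M(n;\bpi_{2r}),\qquad 1\le r\le k,
\]
where the $\bpi_{ir}$ are unknown probability vectors with $d\ge2$ components. The index $i$ is the population and $r$ is the group. No relation between different groups is assumed.

Alba-Fern\'andez, Jim\'enez-Gamero and Ariza-L\'opez \cite{AJA} proposed tests of the hypothesis that $\bpi_{1r}=\bpi_{2r}$ for every $r$. Under non-degeneracy conditions, these tests are consistent as $k\to\infty$, even for bounded $n$, when a positive proportion of the groups stays away from homogeneity. In their study of education level, the tests reject, yet the Benjamini--Hochberg method rejects in none of the $71$ age groups. The user learns that men and women differ somewhere, but not whether this happens at a few ages or at most of them. The missing quantity is the proportion that drives the power of the tests.

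Let $\Delta(p,q)=\frac12\sum_j|p_j-q_j|$ and
\[
\theta=\frac1k\#\{r:\bpi_{1r}\ne\bpi_{2r}\},\qquad
\theta_\eps=\frac1k\#\{r:\Delta(\bpi_{1r},\bpi_{2r})\ge\eps\}.
\]
Arbitrarily small differences cannot be counted. One can either assume that the configuration $(\bpi_{ir})$ is \emph{$\eps$-separated}, meaning that $\theta_\eps=\theta$, or assume nothing and accept any answer in $[\theta_\eps,\theta]$. The corresponding minimax risks are
\[
R(\eps)=\inf_{\hat\theta}\sup_{\eps\text{-separated}}E|\hat\theta-\theta|,\qquad
R^+(\eps)=\inf_{\hat\theta}\sup_{\text{all }(\bpi_{ir})}E\,{\rm dist}(\hat\theta,[\theta_\eps,\theta]).
\]
Clearly $R\le R^+$, and both vanish for $\eps>1$. For $L\ge1$, let
\[
\rho(L)=\frac1{(nL)^{1/2}}+\frac{d^{1/4}}{n^{1/2}L^{3/4}}+\frac{d^{1/2}}{(nL)^{3/4}}.
\]
Our main result gives the threshold for both formulations.

\begin{theorem}\label{main}
There are universal constants $c,C>0$ with the following property. Let $k,n\ge1$, $d\ge2$, $0<\gamma\le1/4$, and put
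\[
\ell=\log(1/\gamma),\qquad L=\min\{n,\log(k/\gamma)\},\qquad \eps_*=\ell\,\rho(L).
\]
\begin{itemize}\itemsep=0pt
\item[(a)] If $\eps\ge C\eps_*$, then $R(\eps)\le R^+(\eps)\le\gamma$.
\item[(b)] If $0<\eps\le c\min\{1,\eps_*\}$, then $R^+(\eps)\ge R(\eps)>\gamma$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{size}
Let $0<\gamma\le 1/4$ and $0<\eps\le c$, with $c$ as in Theorem \ref{main}, and put $\Lambda=\log(k/\gamma)$. Up to universal constants, the smallest $n$ for which $R(\eps)\le\gamma$ is
\[
\frac{\ell^2}{\eps^2}\left(\frac1\Lambda+\frac{d^{1/2}}{\Lambda^{3/2}}\right)
+\left(\frac\ell\eps\right)^{4/3}\frac{d^{2/3}}{\Lambda}
+\frac\ell\eps+\left(\frac\ell\eps\right)^{2/3}d^{1/3}.
\]
The same holds for $R^+$. For fixed $\eps$ and $\gamma$, this is of order
$d^{2/3}/\log(2k)+d^{1/3}$.
\end{corollary}

Equal sample sizes are used only to simplify notation. If they are comparable, as in \cite{AJA}, say all between $n$ and $C_0n$, both results hold with constants depending on $C_0$, because observations can be discarded.

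\subsection{Related work}

The case $k=1$ is the two-sample problem for a large number of categories. Its optimal sample size, of order $d^{2/3}$ for fixed $\eps$ and $\gamma$, was found in \cite{Batu,CDVV}, and the dependence on $\gamma$ in \cite{DGKPP}. Corollary \ref{size} with $k=1$ is the result of \cite{DGKPP}. With random sample sizes, the global hypothesis of \cite{AJA} is one of conditional independence, studied from the minimax point of view in \cite{CDKS}. These papers do not estimate $\theta$.

The proportion of false null hypotheses is commonly estimated from $p$-values; see \cite{Storey,MR}, and \cite{CDH} for discrete data. For Gaussian means, the Fourier estimators of \cite{Jin,CaiJin} count effects that are too small to be detected individually. Carpentier and Verzelen \cite{CV} obtained the sharp separations in that model, with a gain of order $(\log k)^{1/2}$ when the proportion is to be estimated with fixed accuracy. Conservative estimators for one-parameter families are given in \cite{BVJ}. The rates $1/n$ and $(n\log k)^{-1/2}$ appear in the estimation of a population of binomial parameters \cite{TKV,VKVK}.

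These one-dimensional results are the closest to ours, and they correspond to the first term of $\rho$. The other two terms arise because each group has a high-dimensional alternative and an unknown high-dimensional null distribution. They carry the exponent $3/4$ of $L$, and the last one produces the threshold $d^{1/3}$. We are not aware of an earlier estimator of $\theta$ that works with $o(d^{2/3})$ observations per group, or of a lower bound that is sharp in both $k$ and $d$.

Several tools are borrowed. Lower bounds by moment matching go back to \cite{LNS}, and the Chebyshev extremal problem that we use is the one applied to support sizes in \cite{WY}. Masking light categories by heavy ones is taken from \cite{Batu,DK}. Lemma \ref{signed} is a quantitative form of the signed de Finetti representation \cite{KS}. The exponent $1/3$ is known from the polynomial method for the collision problem \cite{AS}. The main new ingredient is Lemma \ref{cell}. It gives an unbiased estimator, with small variance, of the Laplace transform of a discrepancy that vanishes under homogeneity, whatever the common probabilities are.

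\subsection{Outline}

Section \ref{each} describes what can be achieved by deciding group by group. Section \ref{new} constructs the estimator, Section \ref{opt} states the lower bound, and Section \ref{concl} concludes. All proofs are in the Appendix.

From now on, $c$ and $C$ denote positive universal constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For a discrete signed or complex measure, $\|\cdot\|_1$ is the sum of the moduli of its masses. $T_K$ is the Chebyshev polynomial of degree $K$, which satisfies
\begin{equation}\label{cheb}
T_K\left(\frac{1+a}{1-a}\right)=\cosh\left(2K\,{\rm artanh}\sqrt a\right),\qquad 0<a<1.
\end{equation}
We write $V=\min\{n,d\}$. By considering $d\le n$ and $d>n$ separately, one gets
\begin{equation}\label{compact}
\rho(L)^2\asymp\frac{(n+d)\sqrt{L+V}}{n^2L^{3/2}},\qquad 1\le L\le n.
\end{equation}

\section{The group-by-group approach}\label{each}

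The obvious estimator of $\theta$ is the fraction of groups rejected by a two-sample test. We will use the following known result.

\begin{proposition}[{\cite[Theorem 1.2]{DGKPP}}]\label{known}
Let $0<\gamma\le1/4$ and $\ell=\log(1/\gamma)$. If
\[
n\ge C\left\{d^{2/3}\ell^{1/3}\eps^{-4/3}+(\sqrt{d\ell}+\ell)\,\eps^{-2}\right\},
\]
there is a test of $p=q$ against $\Delta(p,q)\ge\eps$, based on $n$ observations from each distribution, with both error probabilities at most $\gamma$.
\end{proposition}

Up to constants, this condition reads $\eps\ge C\ell\rho(\ell)$. It does not improve with $k$, and the same is true of any method that must label the groups.

\begin{proposition}\label{locate}
Let $0<\gamma\le1/4$, and let $\eps_1$ be the value of $\eps_*$ for $k=1$. For every $k$, the minimax expected fraction of groups wrongly labelled as homogeneous or non-homogeneous, over $\eps$-separated configurations, is at most $\gamma$ if $\eps\ge C\eps_1$, and exceeds $\gamma$ if $0<\eps\le c\min\{1,\eps_1\}$.
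\end{proposition}

To benefit from a large $k$, one must therefore count the groups without classifying them.

\section{The new estimator}\label{new}

The statistic of \cite{AJA} adds unbiased estimators of $\|\bpi_{1r}-\bpi_{2r}\|^2$. Its mean cannot tell a few large differences from many small ones. We also add one term per group, but we need its mean to be $0$ for a homogeneous group and close to $1$ for every well separated one. Its variance may be as large as a small power of $k$, since it will be averaged over the groups.

\subsection{One category}

Assume for a moment that the two frequencies of a category are independent Poisson variables $X$ and $Y$, with means $x$ and $y$. Put
\[
s=x+y,\qquad u=\sqrt x-\sqrt y,\qquad w=\sqrt x+\sqrt y,
\]
so that $u^2+w^2=2s$ and $u^2\le w^2$. We would like to estimate $e^{-\tau u^2}$, but this function is not entire in $(x,y)$ and has no unbiased estimator. We replace $u^2$ with the random discrepancy
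\begin{equation}\label{xi}
\xi=\begin{cases}
0&\text{with probability } e^{-s/4},\\
u^2&\text{with probability } (1-e^{-s/4})\,w^2/(2s),\\
w^2&\text{with probability } (1-e^{-s/4})\,u^2/(2s),
\end{cases}
\end{equation}
with $\xi=0$ if $s=0$. This variable is not observed. It is nonnegative, it is identically zero when $x=y$, and its law is symmetric in $u$ and $w$. The symmetry makes its Laplace transform estimable.

For $0\le t\le1/4$ and $0\le\tau\le1/8$, define
\begin{align*}
\psi_t(U)&=(1-2t)^{-5/2}(U^2-1+2t)\exp\{-tU^2/(1-2t)\},\\
F_\tau(U,W)&=\int_0^{1/8}\!\!\int_0^\tau\psi_{t+\sigma}(U)\,\psi_t(W)\,d\sigma\,dt,\\
B_\tau(U,W)&=F_\tau(U,W)+F_\tau(W,U).
\end{align*}
For integers $i,j\ge0$, let
\[
g_\tau(i,j)=1-E\,B_\tau\big(\sqrt{\Gamma_1}-\sqrt{\Gamma_2},\ \sqrt{\Gamma_1}+\sqrt{\Gamma_2}\big),
\]
where $\Gamma_1$ and $\Gamma_2$ are independent gamma variables with unit scale and shapes $i+1/2$ and $j+1/2$.

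\begin{lemma}\label{cell}
There is a universal $\tau_0\in(0,1/8]$ such that, for all $x,y\ge0$ and $0\le\tau\le\tau_0$,
\[
E\,g_\tau(X,Y)=E\,e^{-\tau\xi},\qquad
E\,g_\tau(X,Y)^2\le1+(\tau/\tau_0)^2\min\{1,s\}.
\]
\end{lemma}

\subsection{One group}

Consider a group with probability vectors $p$ and $q$. Fix an integer $K$ and a real number $h$ with
\begin{equation}\label{tuning}
2\le 2h\le K\le n/40.
\end{equation}
Here $K$ controls the variance and $h$ the bias. Put $a=(h/K)^2$ and
\[
Q(t)=\frac{T_K\big(2t/(1-a)-1\big)^2}{T_K\big((1+a)/(1-a)\big)^2}=\sum_{i=0}^{2K}Q_it^i,\qquad
\tau_*=\frac{\tau_0}{2\sqrt{K(K+V)}}.
\]
Suppose first that the two sample sizes $M_1,M_2$ are independent Poisson variables with mean $m=n/8$. The frequencies $X_j,Y_j$, $1\le j\le d$, are then independent Poisson variables with means $mp_j,mq_j$. Let
\[
H^\circ=1-\sum_{i=0}^{2K}Q_i\prod_{j=1}^dg_{i\tau_*}(X_j,Y_j).
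\]
By Lemma \ref{cell},
\begin{equation}\label{mean}
E H^\circ=1-E\,Q(e^{-\tau_*S}),\qquad S=\xi_1+\dots+\xi_d,
\end{equation}
where the $\xi_j$ are independent and defined by \eqref{xi}. The polynomial $Q$ equals $1$ at $t=1$ and is small on $[0,1-a]$. Hence \eqref{mean} behaves as a smoothed indicator of $p\neq q$.

To use the actual data, generate $M_1$ and $M_2$. If $M_1+M_2\le n$, compute $H^\circ$ from subsamples of these sizes drawn without replacement. Otherwise return $0$. Let $H(\bN_1,\bN_2)$ be the conditional expectation of the result given the data.

\begin{theorem}\label{upper}
Suppose that \eqref{tuning} holds. For all probability vectors $p$ and $q$:
\begin{itemize}\itemsep=0pt
\item[(i)] $EH^2\le e^{10K}$;
\item[(ii)] $-e^{-n/8}\le EH\le1+e^{-n/8}$;
\item[(iii)] $EH=0$ if $p=q$;
\item[(iv)] $EH\ge1-3e^{-h}$ if $\Delta(p,q)\ge C_1h\rho(K)$, where $C_1$ is universal.
\end{itemize}
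\end{theorem}

\subsection{All the groups}

The proposed estimator is
\[
\hat\theta=\frac1k\sum_{r=1}^kH(\bN_{1r},\bN_{2r}).
\]
It does not use the value of $\eps$. Theorem \ref{upper} and Chebyshev's inequality immediately give the next result.

\begin{corollary}\label{conf}
Suppose that \eqref{tuning} holds. Let $0<\alpha<1$, $\eps=C_1h\rho(K)$ and $\delta_\alpha=e^{5K}/\sqrt{\alpha k}$. For every configuration, with probability at least $1-\alpha$,
\[
(1-3e^{-h})\theta_\eps-e^{-n/8}\theta-\delta_\alpha\ \le\ \hat\theta\ \le\ (1+e^{-n/8})\theta+\delta_\alpha.
\]
In particular, $(\hat\theta-\delta_\alpha)/(1+e^{-n/8})$ is a lower confidence bound for $\theta$ of level $1-\alpha$.
\end{corollary}

The variance requires $K\le c\log k$, and \eqref{tuning} requires $K\le cn$. These two restrictions account for the minimum in the definition of $L$.

\section{Optimality}\label{opt}

For a finitely supported, possibly signed, measure $\Pi$ on pairs $(p,q)$, write
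\[
P[\Pi]=\int\mathcal M(n;p)\otimes\mathcal M(n;q)\,d\Pi(p,q).
\]
If $\Pi$ is a probability measure, this is the law of the data of a group drawn from $\Pi$. Part (b) of Theorem \ref{main} rests on the following result.

\begin{theorem}\label{lower}
Let $\ell$ and $L$ be real numbers with $1\le\ell\le L\le n$, and let $0<\eps\le c\min\{1,\ell\rho(L)\}$. There are finitely supported probability measures $\Pi_0,\Pi_1$ on $\{p=q\}\cup\{\Delta(p,q)\ge\eps\}$ such that
\[
\Pi_0(p=q)\ge0.99\,e^{-\ell/4},\qquad \Pi_1(p=q)=0,\qquad \|P[\Pi_0]-P[\Pi_1]\|_1\le e^{-19L}.
\]
If $L=n$, they can be chosen so that $P[\Pi_0]=P[\Pi_1]$.
\end{theorem}

The last assertion shows that the terms of Corollary \ref{size} that do not involve $k$ come from a lack of identifiability. Two populations of groups, with different proportions of homogeneous ones, generate exactly the same law for the data. In particular, taking $\ell=L=n$, we see that for fixed $n$ and $\eps\le c$ no estimator of $\theta$ is uniformly consistent over $\eps$-separated configurations as $k\to\infty$. Bounded samples suffice for the global tests of \cite{AJA}, but not for consistent counting.

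\section{Conclusions}\label{concl}

We have found the separation and the sample size needed to estimate the proportion of non-homogeneous groups, up to universal constants. For fixed accuracy and fixed small separation, the $d^{2/3}$ observations needed to label a group can be divided by $\log k$, until the floor $d^{1/3}$ is reached when $\log k$ is of order $d^{1/3}$.

The results are theoretical. The constants, including $\tau_0$, have not been optimized or evaluated numerically, and no claim is made about the performance of $\hat\theta$ on data sets of the size analysed in \cite{AJA}. Sharp constants, and sample sizes of different orders in the two populations, remain open.

\section{Appendix}

Subsection \ref{aux} states two lemmas used in the lower bound. Subsection \ref{proofs} contains all the proofs.

\subsection{Auxiliary results}\label{aux}

\begin{lemma}\label{moments}
Let $M\ge1$ be an integer and $0<a<1$. There are finitely supported probability measures $\mu_0$ on $\{0\}\cup[a,1]$ and $\mu_1$ on $[a,1]$, with the same moments up to order $M$, such that
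\[
\mu_0\{0\}=\frac{2}{1+\cosh(2M\,{\rm artanh}\sqrt a)}.
\]
\end{lemma}

\begin{lemma}\label{signed}
Every signed measure $\eta$ on the sample space of one group can be written as $\eta=P[\sigma]$, where $\sigma$ is a finitely supported signed measure on $\{\Delta(p,q)\ge1/3\}$ with $\|\sigma\|_1\le e^{7n}\|\eta\|_1$.
\end{lemma}

\subsection{Proofs}\label{proofs}

\noindent{\bf Proof of Lemma \ref{cell}} \hspace{2pt}
\emph{The mean.} Given $(X,Y)$, let $\Gamma_1,\Gamma_2$ be independent gamma variables with shapes $X+1/2$ and $Y+1/2$. By the Poisson representation of the noncentral chi-square law, $(\sqrt{\Gamma_1},\sqrt{\Gamma_2})$ is distributed as $(|A_1|,|A_2|)$, where $A_1\sim N(\sqrt x,1/2)$ and $A_2\sim N(\sqrt y,1/2)$ are independent.

The function $B_\tau$ is symmetric and even in each argument. Hence $B_\tau(A_1-A_2,A_1+A_2)$ does not depend on the signs of $A_1$ and $A_2$. Therefore $\beta=1-g_\tau(X,Y)$ is a conditional expectation of a variable distributed as $B_\tau(U,W)$, where $U\sim N(u,1)$ and $W\sim N(w,1)$ are independent.

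A Gaussian integral gives
$E[(1-2t)^{-1/2}e^{-tU^2/(1-2t)}]=e^{-tu^2}$. Differentiating in $t$, we get $E\psi_t(U)=u^2e^{-tu^2}$. Thus
\[
EF_\tau(U,W)=(1-e^{-\tau u^2})\int_0^{1/8}w^2e^{-2st}dt=(1-e^{-s/4})\frac{w^2}{2s}(1-e^{-\tau u^2}),
\]
with value $0$ if $s=0$. Adding the symmetric term, $b:=E\beta=1-Ee^{-\tau\xi}\in[0,1]$.

\emph{Pointwise bounds.} Write $\bar U=1+U^2$, $\bar W=1+W^2$ and $\iota=\min\{\tau,1/\bar U\}$. For $0\le t\le1/4$,
\[
|\psi_t(U)|\le C\bar Ue^{-tU^2/2},\qquad |\psi_t'(U)|\le C\bar U^{1/2}e^{-tU^2/2}.
\]
Moreover,
\[
\int_0^{1/8}\!\!\int_0^\tau e^{-(t+\sigma)U^2/2-tW^2/2}\,d\sigma\,dt\le\frac{C\iota}{\bar U+\bar W}.
\]
It follows that
\[
|F_\tau|\le\frac{C\iota\,\bar U\bar W}{\bar U+\bar W},\qquad
\|\nabla F_\tau\|^2\le\frac{C\iota^2(\bar U\bar W^2+\bar U^2\bar W)}{(\bar U+\bar W)^2}\le C\iota^2\min\{\bar U,\bar W\}.
\]
The first bound is at most $C\tau\min\{\bar U,\bar W\}$, and the second at most $C\tau\min\{1,\tau\bar U,\tau\bar W\}$. These expressions are symmetric in $U$ and $W$, so
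\begin{equation}\label{point}
|B_\tau|\le C\tau\bar U,\qquad \|\nabla B_\tau\|^2\le C\tau\min\{1,\tau\bar U\}.
\end{equation}

\emph{The case $s\ge1$.} By the Gaussian Poincar\'e inequality, \eqref{point} and concavity,
\[
var(\beta)\le var\{B_\tau(U,W)\}\le C\tau\min\{1,\tau(2+u^2)\}\le C\tau^2+C\tau\min\{1,\tau u^2\}.
\]
Since $w^2\ge u^2$, \eqref{xi} gives $b\ge(1-e^{-1/4})(1-e^{-\tau u^2})\ge c\min\{1,\tau u^2\}$. Hence, for $\tau$ below a universal constant,
\[
Eg_\tau^2=(1-b)^2+var(\beta)\le1-b+C\tau b+C\tau^2\le1+C\tau^2.
\]

\emph{The case $s<1$.} The formula for the mean at $x=y=0$ shows that $g_\tau(0,0)=1$, so $\beta=0$ when $X+Y=0$. Since $(\sqrt{\Gamma_1}-\sqrt{\Gamma_2})^2\le\Gamma_1+\Gamma_2$, \eqref{point} gives $|\beta|\le C\tau(2+X+Y)$. Therefore $|\beta|\le C\tau(X+Y)$ in all cases, and
\[
Eg_\tau^2=1-2b+E\beta^2\le1+C\tau^2(s+s^2)\le1+C\tau^2s.
\]
Taking $\tau_0$ small enough completes the proof. $\Box$

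\medskip
\noindent{\bf Proof of Theorem \ref{upper}} \hspace{2pt}
We have $Q(1)=1$ and $0\le Q\le1$ on $[0,1]$. By \eqref{cheb},
\begin{equation}\label{small}
Q(t)\le\cosh(2h)^{-2}\le e^{-h},\qquad 0\le t\le1-a.
\end{equation}
All zeros of $Q$ are positive, so its coefficients alternate in sign. As $a\le1/4$,
\[
\sum_i|Q_i|=Q(-1)\le T_K(11/3)^2\le(22/3)^{2K}\le e^{4K}.
\]

(i) Put $s_j=m(p_j+q_j)$, so that $\sum_j\min\{1,s_j\}\le V$. For $i\le2K$ we have $(i\tau_*/\tau_0)^2\le K/(K+V)$. By Lemma \ref{cell} and independence, each product in $H^\circ$ has second moment at most $e^K$ under Poisson sampling. Minkowski's inequality gives
\[
\{E(H^\circ)^2\}^{1/2}\le1+e^{4K}e^{K/2}\le e^{5K}.
\]
The variable $H$ is a conditional expectation of a variable distributed as $H^\circ I(M_1+M_2\le n)$, so (i) follows.

(ii) We have $P(M_1+M_2>n)\le4^{-n}e^{3n/4}\le e^{-n/2}$. By the Cauchy--Schwarz inequality,
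\begin{equation}\label{depois}
|EH-EH^\circ|\le e^{5K-n/4}\le e^{-n/8}.
\end{equation}
Since $S\ge0$, \eqref{mean} shows that $0\le EH^\circ\le1$.

(iii) Let $p=q$. Keep the function $H^\circ$ fixed and let the common mean of $M_1,M_2$ be any positive number. Then $S=0$, so $EH^\circ=0$. The conditional law of the frequencies given $M_1+M_2$ does not depend on that mean. By completeness of the Poisson family, $E(H^\circ\mid M_1+M_2)=0$. Hence $EH=0$.

(iv) Write $\Delta=\Delta(p,q)$, $\delta_j=m|p_j-q_j|$ and $\kappa=m\Delta/(d+2m)$. Let $J=\{j:\delta_j\ge\kappa(1+s_j)\}$. Since $\sum_j\delta_j=2m\Delta$ and $\sum_j(1+s_j)=d+2m$, we have $\sum_{j\in J}\delta_j\ge m\Delta$. For $j\in J$, with probability at least $1-e^{-s_j/4}$,
\[
\xi_j\ge u_j^2=\frac{\delta_j^2}{w_j^2}\ge\frac{\delta_j^2}{2s_j}\ge\frac\kappa2\,\frac{\delta_j}{s_j}(1+s_j).
\]
As $\delta_j/s_j\le1$, Jensen's inequality gives
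\[
Ee^{-2\xi_j/\kappa}\le\left(e^{-s_j/4}+\frac{s_j}4e^{-1-s_j}\right)^{\delta_j/s_j}
\le\left\{e^{-s_j/4}\left(1+\frac{s_j}8\right)\right\}^{\delta_j/s_j}\le e^{-\delta_j/8}.
\]
Thus $Ee^{-2S/\kappa}\le e^{-m\Delta/8}$, and by Markov's inequality
\[
P(S\le\kappa m\Delta/32)\le e^{-m\Delta/16}.
\]
Suppose that $\Delta\ge C_1h\rho(K)$, with $C_1$ large. Since $\rho(K)\ge1/n$, the last probability is at most $e^{-h}$. By \eqref{compact},
\[
\tau_*\frac{\kappa m\Delta}{32}\ge\frac{c}{\sqrt{K(K+V)}}\,\frac{n^2\Delta^2}{n+d}\ge c\,C_1^2\frac{h^2}{K^2}\ge2a.
\]
So $e^{-\tau_*S}\le e^{-2a}\le1-a$ with probability at least $1-e^{-h}$. Now \eqref{mean} and \eqref{small} give $EH^\circ\ge1-2e^{-h}$. The claim follows from \eqref{depois}, because $h\le n/8$. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{moments}} \hspace{2pt}
Let $\tilde T(t)=T_M\{(1+a-2t)/(1-a)\}$, and let $a=t_0<\dots<t_M=1$ be the points where $\tilde T(t_i)=(-1)^i$. By Lagrange interpolation, $f(0)=\sum_iv_if(t_i)$ for all polynomials $f$ of degree at most $M$, where $v_i$ has sign $(-1)^i$. Hence $\sum_iv_i=1$ and $\sum_i|v_i|=\tilde T(0)$.

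Let $\mu_1$ have masses $v_i$ at the $t_i$ with $i$ even. Let $\mu_0$ have mass $1$ at $0$ and masses $|v_i|$ at the $t_i$ with $i$ odd. Divide both by their common total mass $\{1+\tilde T(0)\}/2$ and use \eqref{cheb}. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{signed}} \hspace{2pt}
Identify a measure on frequency vectors with its generating polynomial in $\zeta=(\zeta_1,\dots,\zeta_d)^\top$. Then $\mathcal M(n;p)$ becomes $(p^\top\zeta)^n$, and a point mass becomes a monomial $\zeta_{j_1}\cdots\zeta_{j_n}$.

Let $\mathcal K$ be the convex set of linear forms $p^\top\zeta$, where $p$ is a probability vector with $p_1\ge2/3$. The forms $l_j=(2\zeta_1+\zeta_j)/3$ belong to $\mathcal K$, and $\zeta_j=3l_j-2l_1$. So each monomial is a linear combination of products $f_1\cdots f_n$ of elements of $\mathcal K$, with coefficients of total absolute value at most $5^n$. By polarization,
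\[
f_1\cdots f_n=\frac1{n!}\sum_{\emptyset\ne J\subset\{1,\dots,n\}}(-1)^{n-|J|}|J|^n\Big(\frac1{|J|}\sum_{i\in J}f_i\Big)^n.
\]
The coefficients here have total absolute value at most $2^nn^n/n!\le(2e)^n$. Hence every point mass is a signed mixture of laws $\mathcal M(n;p)$ with $p_1\ge2/3$, and the mixing measure has norm at most $(10e)^n$.

Do the same for the second sample, with $q_2\ge2/3$. All resulting pairs satisfy $\Delta(p,q)\ge1/3$, and $(10e)^{2n}\le e^{7n}$. The lemma follows by linearity. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}} \hspace{2pt}
We build a family of priors indexed by one number $z$, bound the law of the data for complex $z$, and then match moments in $z$. Put
\[
m_0=200n,\quad D=d-1,\quad \lambda=\frac{m_0}D,\quad V_0=\min\{D,m_0\},\quad z_*=\frac{\sqrt{L(L+V_0)}}{32V_0}.
\]

\emph{Step 1: the family.} For $z>0$, the equation $(x-\lambda)^2=zx$ has two positive roots, one on each side of $\lambda$. Let $\nu_z$ be the law on these roots with mean $\lambda$, and let $\nu_0$ be the point mass at $\lambda$. The central moments $e_r(z)=\int(x-\lambda)^rd\nu_z(x)$ satisfy
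\begin{equation}\label{rec}
e_0=1,\qquad e_1=0,\qquad e_{r+2}=ze_{r+1}+\lambda ze_r.
\end{equation}
In particular, they are polynomials in $z$.

Define random vectors $x,y\in(0,\infty)^d$ as follows. Set $x_d=y_d=m_0$. Each category $j\le D$ is, independently of the others, either \emph{masking}, with $x_j=y_j=1$, or \emph{active}, with $x_j\sim\nu_z$ and $y_j=\lambda$. The probability of masking is $\lambda$ if $\lambda<1/8$, and $0$ otherwise. Let $p=x/\|x\|_1$ and $q=y/\|y\|_1$. If $z=0$, then $p=q$.

Let $\mathcal E$ be the event that at most $2m_0$ categories are masking. Its probability does not depend on $z$, and it is at least $1-e^{-m_0/3}$ by Chernoff's bound. On $\mathcal E$, at least $3D/4$ categories are active, and $\|y\|_1\le4m_0$.

\emph{Step 2: separation.} Let $\omega=\min\{1,\sqrt{z/\lambda}\}$. In an active category, either $x_j\le\lambda/2$ or $|x_j-\lambda|=\sqrt{zx_j}\ge\sqrt{z\lambda/2}$. In both cases $|x_j-\lambda|\ge\lambda\omega/2$. So $A:=\|x-y\|_1\ge3m_0\omega/8$ on $\mathcal E$. With $v=\|x\|_1/\|y\|_1$,
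\[
\|x\|_1\|p-q\|_1=\sum_j|x_j-vy_j|\ge m_0|1-v|+\sum_{j\ \rm active}\big(|x_j-\lambda|-\lambda|1-v|\big)\ge A.
\]
Also $\|x\|_1\le4m_0+A$ on $\mathcal E$. Therefore, on $\mathcal E$,
\begin{equation}\label{sep}
\Delta(p,q)\ge\frac A{2(4m_0+A)}\ge\frac1{24}\min\{1,\sqrt{z/\lambda}\}.
\end{equation}

\emph{Step 3: complex values of $z$.} Let $G_z$ be the marginal law of $2d$ frequencies that, given $(x,y)$, are independent Poisson variables with means $x_j,y_j$. We do not condition on $\mathcal E$ here, so $G_z$ is a product over the categories. With $f_i(x)=e^{-x}x^i/i!$, it depends on $z$ only through
\[
\phi_z(i)=\int f_i\,d\nu_z=\sum_{r\ge0}\frac{e_r(z)}{r!}f_i^{(r)}(\lambda).
\]
By \eqref{rec}, $e_r(z)$ grows at most geometrically in $r$, locally uniformly in $z$. Hence this series, and each mass of $G_z$, is an entire function of $z$. We claim that
\begin{equation}\label{complex}
\|G_z\|_1\le e^{C_2L},\qquad z\in\mathbb C,\quad|z|\le2z_*,
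\end{equation}
for a universal $C_2$.

Suppose first that $\lambda\ge1/8$. Then $D\le8V_0$, and $|z|\le m_0/(8V_0)\le\lambda$. Induction in \eqref{rec} gives $|e_r(z)|\le(4\lambda|z|)^{r/2}$. Differentiating the identity
\[
\sum_if_i(\lambda+t)f_i(\lambda+t')/f_i(\lambda)=e^{tt'/\lambda}
\]
shows that $\sum_if_i^{(r)}(\lambda)f_i^{(r')}(\lambda)/f_i(\lambda)=r!\,\lambda^{-r}I(r=r')$. Thus
\[
\|\phi_z\|_1^2\le\sum_i\frac{|\phi_z(i)|^2}{f_i(\lambda)}=\sum_r\frac{|e_r(z)|^2}{r!\,\lambda^r}\le e^{4|z|}-4|z|\le e^{16\min\{|z|,|z|^2\}}.
\]
If $L\le V_0$, then $D|z|^2\le L$. If $L>V_0$, then $D|z|\le L$. In either case $\|G_z\|_1=\|\phi_z\|_1^D\le e^{8L}$.

Suppose now that $\lambda<1/8$. Then $V_0=m_0$, $|z|\le1/8$ and $m_0|z|^2\le L$. Induction in \eqref{rec} gives $|e_r(z)|\le\lambda|z|4^{2-r}$ for $r\ge1$. Cauchy's estimate on the circle of radius $1/2$ about $\lambda$ gives $|f_i^{(r)}(\lambda)|/r!\le2^re/i!$. Hence
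\begin{equation}\label{light}
|\phi_z(i)-\phi_0(i)|\le C\lambda|z|/i!.
\end{equation}
The factor of $G_z$ corresponding to a category $j\le D$ is
\[
\chi_z(i,i')=\lambda f_i(1)f_{i'}(1)+(1-\lambda)\phi_z(i)f_{i'}(\lambda).
\]
Its masses add up to $1$ for real $z\ge0$. By \eqref{light} and analytic continuation, they do so throughout the disc. Since $\chi_0(i,i')\ge\lambda e^{-2}/(i!\,i'!)$ and $f_{i'}(\lambda)\le 1/i'!$,
\[
\|\chi_z\|_1^2\le\sum_{i,i'}\frac{|\chi_z|^2}{\chi_0}=1+\sum_{i,i'}\frac{|\chi_z-\chi_0|^2}{\chi_0}\le1+C\lambda|z|^2.
\]
So $\|G_z\|_1=\|\chi_z\|_1^D\le e^{Cm_0|z|^2}\le e^{CL}$. This proves \eqref{complex}.

\emph{Step 4: moment matching.} Write $G_{tz_*}=\sum_{r\ge0}t^rG^{[r]}$. Cauchy's formula on $|t|=2$, applied to each mass, and \eqref{complex} give $\|G^{[r]}\|_1\le e^{C_2L}2^{-r}$. Take $\mu_0,\mu_1$ from Lemma \ref{moments} with
\[
M=\lceil2(C_2+20)L\rceil,\qquad a=\tanh^2\{\ell/(8M)\}\asymp\ell^2/L^2.
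\]
Then $\mu_0\{0\}=2/\{1+\cosh(\ell/4)\}\ge e^{-\ell/4}$, and
\begin{equation}\label{close}
\Big\|\int G_{tz_*}\,d(\mu_0-\mu_1)(t)\Big\|_1\le e^{C_2L}2^{-M}\le e^{-20L}.
\end{equation}
Let $\Pi_i$ be the law of $(p,q)$, conditionally on $\mathcal E$, when $z=tz_*$ and $t\sim\mu_i$. Since $V_0\asymp V$ and $D/V_0\asymp(n+d)/n$, \eqref{compact} gives
\[
\frac{az_*}\lambda\asymp\frac{\ell^2\sqrt{L+V}\,(n+d)}{L^{3/2}n^2}\asymp\ell^2\rho(L)^2.
\]
By \eqref{sep}, if the constant $c$ in the theorem is small enough, then $\Delta(p,q)\ge\eps$ on $\mathcal E$ whenever $t\ge a$. Hence both priors have the required support, $\Pi_0(p=q)\ge e^{-\ell/4}$ and $\Pi_1(p=q)=0$.

\emph{Step 5: fixed sample sizes.} From each Poisson sample draw $n$ observations without replacement, returning a fixed outcome if one of the samples is too small. Each Poisson total has mean at least $m_0$, so this exception has probability at most $2e^{-m_0/8}$. Given $(x,y)$ and no exception, the result has law $\mathcal M(n;p)\otimes\mathcal M(n;q)$.

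Taking $\mathcal E$ into account, this operation transforms $\int G_{tz_*}d\mu_i(t)$ into a law within $2(2e^{-m_0/8}+e^{-m_0/3})\le6e^{-25n}$ of $P[\Pi_i]$ in the norm $\|\cdot\|_1$. The operation does not increase distances, so \eqref{close} gives
\[
\|P[\Pi_0]-P[\Pi_1]\|_1\le e^{-20L}+12e^{-25n}\le e^{-19L}.
\]

\emph{Step 6: the case $L=n$.} We may assume that $\eps\le1/3$. By Lemma \ref{signed}, $P[\Pi_0]-P[\Pi_1]=P[\sigma]$, where $\sigma$ is supported on $\{\Delta\ge\eps\}$ and $\|\sigma\|_1\le e^{-12n}$. The total mass of $\sigma$ is zero, so its positive and negative parts $\sigma^+,\sigma^-$ have the same mass $\delta\le e^{-12}$. The priors
\[
(\Pi_0+\sigma^-)/(1+\delta)\qquad\text{and}\qquad(\Pi_1+\sigma^+)/(1+\delta)
\]
give the same law to the data and have all the other stated properties. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}} \hspace{2pt}
(a) If $\eps>1$, then $\theta_\eps=0$ and the estimator $0$ has zero loss. Let $\eps\le1$. Since $\eps_*\ge\ell/n$, taking $C\ge400$ ensures that $n\ge400\ell$.

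Suppose that $\log k<400\ell$. Then $L\le401\ell$, so $\eps_*\ge c\,\ell\rho(\ell)$, and Proposition \ref{known} applies if $C$ is large. Estimate $\theta$ by the fraction of rejected groups. Its distance to $[\theta_\eps,\theta]$ is at most $1/k$ times the number of wrong decisions among the groups with $\Delta=0$ or $\Delta\ge\eps$. The expectation of this bound is at most $\gamma$.

Suppose that $\log k\ge400\ell$, so that $L\ge400\ell$. Use $\hat\theta$ with $K=\lfloor L/40\rfloor$ and $h=3\ell$. Then \eqref{tuning} holds. Also $K\ge L/80$, so $\eps\ge C_1h\rho(K)$ if $C$ is large. By Theorem \ref{upper},
\[
\theta_\eps-3\gamma^3\le E\hat\theta\le\theta+\gamma^3,\qquad
var(\hat\theta)^{1/2}\le\frac{e^{5K}}{\sqrt k}\le\frac{(k/\gamma)^{1/8}}{\sqrt k}\le\gamma^2.
\]
Hence $R^+(\eps)\le3\gamma^3+\gamma^2\le\gamma$.

(b) Apply Theorem \ref{lower} with the present $L$ and with $\ell'=\min\{\ell,n\}$ in place of $\ell$. This is allowed because $1\le\ell'\le L$. Moreover, $\min\{1,\ell'\rho(L)\}=\min\{1,\eps_*\}$, since both sides equal $1$ when $\ell>n$.

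Let $E_i$ denote expectation when the $k$ groups are drawn independently from $\Pi_i$. Every resulting configuration is $\eps$-separated, $E_1\theta=1$, and $E_0\theta\le1-0.99\gamma^{1/4}$. It suffices to consider estimators with values in $[0,1]$. For any such $\hat\theta$, randomized or not,
\[
|E_1\hat\theta-E_0\hat\theta|\le k\|P[\Pi_0]-P[\Pi_1]\|_1\le\gamma^{19}.
\]
Indeed, the norm is zero if $L=n$, and otherwise it is at most $(\gamma/k)^{19}$. As $\gamma\le1/4$,
\begin{equation}\label{bayes}
\tfrac12E_0|\hat\theta-\theta|+\tfrac12E_1|\hat\theta-\theta|\ge\tfrac12\big(0.99\gamma^{1/4}-\gamma^{19}\big)\ge1.3\gamma.
\end{equation}
Therefore $R(\eps)>\gamma$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{size}} \hspace{2pt}
Since $\rho$ is decreasing, $\eps_*=\ell\max\{\rho(\Lambda),\rho(n)\}$. The middle term of $\rho(n)$ is the geometric mean of the other two, so $\rho(n)\asymp n^{-1}+d^{1/2}n^{-3/2}$. Thus $\eps_*$ is of the order of a sum of five negative powers of $n$. Setting each of them equal to $\eps$ gives the five terms in the statement, and Theorem \ref{main} applies. $\Box$

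\medskip
\noindent{\bf Proof of Proposition \ref{locate}} \hspace{2pt}
The upper bound is trivial if $\eps>1$. Otherwise it follows from Proposition \ref{known}, since $\eps_1\ge\ell\rho(\ell)$.

For the lower bound, draw the groups independently from $(\Pi_0+\Pi_1)/2$, with the priors used in the proof of Theorem \ref{main}(b) for $k=1$. The other groups are independent of group $r$. So the label of group $r$ is a randomized estimator of $I(\bpi_{1r}\ne\bpi_{2r})$ based on that group alone. By \eqref{bayes} with $k=1$, it is wrong with probability at least $1.3\gamma$. Averaging over $r$ gives the result. $\Box$

\end{document}
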